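\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dP}{d_{\mathrm{Pro}}}
\newcommand{\DP}{\Delta_{\mathrm{Pro}}}
\newcommand{\DW}{\Delta_{W}}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Rates of Qualitative Robustness\\ for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hable and Christmann proved that the distribution of a support vector machine depends continuously on the distribution of the data, uniformly in the sample size. This article determines the rate. Under their assumptions we give an explicit modulus of continuity. For the usual losses and kernels it is the square root of the Prokhorov distance, and this is best possible. Our main result is that the square root disappears when the ideal distribution has a bounded density. The distribution of the estimator then satisfies a Lipschitz bound in the Kantorovich metric, with one constant for all sample sizes. The loss need not be differentiable, and the perturbed distribution is arbitrary. This covers regression with any convex, Lipschitz continuous, distance-based loss, and classification with the hinge loss and the Gaussian kernel. The bounds also hold for the bootstrap.
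\end{abstract}

\noindent AMS Classification numbers: 62G08, 62G35

\noindent KEYWORDS: Support vector machines, qualitative robustness, Prokhorov metric, hinge loss, quantile regression, bootstrap

\section{Introduction}

In classification and regression, one observes pairs $(x_1,y_1),\dots,(x_n,y_n)$ in $\cX\times\cY$ and looks for a function which predicts the output $y$ from the input $x$. A support vector machine (SVM) chooses the solution of
\[
 \min_{f\in H}\ \frac1n\sum_{i=1}^n L\big(x_i,y_i,f(x_i)\big)+\lambda\|f\|_H^2 ,
\]
where $L$ is a convex loss, $H$ is a reproducing kernel Hilbert space (RKHS) and $\lambda>0$; see \citet{sc2008}. This defines an $H$-valued estimator $S_n$. The losses most typical of the method have kinks. Examples are the hinge loss, the pinball loss and the $\epsilon$-insensitive loss.

Recorded data are usually rounded, and some of them are plainly wrong. They follow a distribution $\QQ$ which is close to the ideal distribution $\PP$ in the Prokhorov metric, but which may be singular with respect to $\PP$. A sequence of estimators is \emph{qualitatively robust} \citep{hampel1971,cuevas1988} if such a change has a small effect on the distribution of $S_n$, for all $n$ at once. \citet[Theorem 3.1]{hc2011} established this property for SVMs with a fixed $\lambda$, a Lipschitz continuous loss and a bounded continuous kernel. It was extended to the bootstrap on compact spaces by \citet{csv2013} and to dependent observations by \citet{sh2016}. These theorems do not say how large the effect is.

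Several quantitative results are available. \citet{cs2007}, \citet{cxz2018} and \citet{kc2022} bound the change of an SVM by the total variation distance between $\PP$ and $\QQ$. This distance accounts for outliers, but it can be maximal after the slightest rounding. \citet{eit2023} obtain a bound in the Wasserstein distance for least squares. Bounds on sampling distributions which are uniform in $n$ were given by \citet{gxz2023} for the optimal value. The closest work is \citet{zxs2024}, which treats the estimator itself. Its Theorems 4.3 and 4.4 are Lipschitz bounds between Kantorovich distances for losses which are at least continuously differentiable. For losses such as the hinge loss, its result is qualitative. In stochastic programming, H\"older and Lipschitz bounds are known for the solutions of finite-dimensional nonsmooth problems \citep{rs1991,shapiro1994,rs1996}. They concern the solution for a given measure.

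For a loss with a kink, it is natural to hope that a density of $\PP$ will smooth the problem. However, an empirical measure has no density, and an empirical SVM typically places several observations exactly on the kink. Approximating $S_n$ by its limit does not help either, because it adds an error of order $n^{-1/2}$ which does not vanish as $\QQ$ tends to $\PP$. The aim of this article is to show that a Lipschitz bound nevertheless holds for all $n$, and that without a density the exact exponent is $1/2$.

Section \ref{sec-setup} fixes the setting. Section \ref{sec-main} contains the main theorem (Theorem \ref{thm-main}), the estimate for a single observation on which it rests (Theorem \ref{thm-one}), and three corollaries. Section \ref{sec-concl} concludes. The counterexamples and all proofs are in the Appendix.

The parameter $\lambda$ deserves a comment. Qualitative robustness fails if $\lambda$ is replaced by a null sequence $\lambda_n$ \citep[Proposition 5.2]{hc2011}. Our bounds show what remains true: Prokhorov neighborhoods of radius $o(\lambda_n^2)$ are still tolerated, and larger ones in general are not.

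\section{Support Vector Machines and Rates of Robustness}\label{sec-setup}

The following assumptions hold throughout. The space $\cX$ is Polish with metric $d_\cX$, which is Euclidean if $\cX=\R^d$. The set $\cY\subset\R$ is closed. On $\cZ=\cX\times\cY$ we write $z=(x,y)$ and use the metric $d_\cZ(z,z')=\max\{d_\cX(x,x'),|y-y'|\}$. The loss $L:\cZ\times\R\to[0,\infty)$ is continuous, and every $L(z,\cdot)$ is convex and Lipschitz continuous with the same constant $M>0$. The kernel $k\ne0$ is bounded and continuous, with RKHS $H$ and feature map $\Phi(x)=k(\cdot,x)$. These are the assumptions of \citet{hc2011}, without their normalization $L(x,y,y)=0$. We write $\|\cdot\|$ for the norm of $H$ and put
\[
 K=\sup_x\|\Phi(x)\|,\qquad R=\frac{MK}{2\lambda},\qquad L^*(z,t)=L(z,t)-L(z,0).
\]
The subdifferential of $L(z,\cdot)$ at $t$ is $\partial L(z,t)\subset[-M,M]$. The loss is \emph{distance-based} if $\cY=\R$ and $L(z,t)=\psi(y-t)$. It is \emph{margin-based} if $\cY=\{-1,1\}$ and $L(z,t)=\varphi(yt)$.

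We use the following facts from \citet[Theorems 5--7]{cvs2009}.

\begin{theorem}\label{thm-known}
For every probability measure $\PP$ on $\cZ$, the function $f\mapsto\int L^*(z,f(x))\,d\PP+\lambda\|f\|^2$ has a unique minimizer $f=S(\PP)$ in $H$. There is a measurable function $a$ such that
\begin{equation}\label{eq-rep}
 a(z)\in-\partial L(z,f(x))\qquad\text{and}\qquad f=\frac1{2\lambda}\int a(z)\Phi(x)\,\PP(dz),
\end{equation}
and $\|S(\QQ)-S(\PP)\|\le\lambda^{-1}\|\int a\Phi\,d\QQ-\int a\Phi\,d\PP\|$ for every $\QQ$.
\end{theorem}

Conversely, if some $f\in H$ satisfies (\ref{eq-rep}), with the inclusion holding $\PP$-almost everywhere, then $f=S(\PP)$ by the subgradient inequality. Note that $\|S(\PP)\|\le R$. The SVM-estimator is $S_n(z_1,\dots,z_n)=S(\frac1n\sum_i\delta_{z_i})$, and $S_n(\PP^n)$ denotes its distribution for an i.i.d.\ sample from $\PP$. For such a sample, the last assertion of Theorem \ref{thm-known} and a variance computation give
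\begin{equation}\label{eq-conc}
 \E\|S_n-S(\PP)\|\le 2R/\sqrt n .
\end{equation}

Let $\dP$ be the Prokhorov metric. By Strassen's theorem \citep[Section 11.6]{dudley2002}, $\dP(\PP,\QQ)\le\eps$ holds if and only if there are random variables $Z\sim\PP$ and $Z'\sim\QQ$ with
\begin{equation}\label{eq-coupling}
 \Pr\big(d_\cZ(Z,Z')>\eps\big)\le\eps .
\end{equation}
The Kantorovich distance $W$ of two distributions on $H$ is the infimum of $\E\|f-f'\|$ over all their couplings $(f,f')$. On the ball of radius $R$, both $W$ and $\dP$ metrize weak convergence. Define
\[
 \DP(\PP,\QQ)=\sup_{n\in\N}\dP\big(S_n(\PP^n),S_n(\QQ^n)\big),\qquad
 \DW(\PP,\QQ)=\sup_{n\in\N}W\big(S_n(\PP^n),S_n(\QQ^n)\big).
\]
Qualitative robustness means that, for every $\PP$, these quantities tend to $0$ as $\QQ\to\PP$ weakly. \emph{We ask how fast they do so.}

\section{Main Results}\label{sec-main}

The main theorem needs three definitions. First, put
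\[
 \varrho(z,z')=\sup_{|t|\le KR}\big|L^*(z,t)-L^*(z',t)\big|+\frac{M^2}{2\lambda}\,\big\|k(\cdot,x)-k(\cdot,x')\big\|_\infty .
\]
Second, for a probability density $p$ on $\R^d$, put
\[
 \|p\|_*=\sum_{j\in\mathbb Z^d}\ \sup_{j+[0,1]^d}p\ \ge1 .
\]
This is finite if, for example, $p(x)\le C(1+|x|)^{-d-1}$. Third, we call a kernel on $\R^d$ \emph{analytic} if $k(x,x')=\int e^{i\omega\cdot(x-x')}\gamma(\omega)\,d\omega$, where $\gamma\ge0$ is even and $\int e^{b|\omega|}\gamma(\omega)\,d\omega<\infty$ for some $b>0$. Gaussian and inverse multiquadric kernels are analytic.

\begin{theorem}\label{thm-main}
Let $\lambda>0$, and let $\PP$ and $\QQ$ be probability measures on $\cZ$.
\begin{enumerate}
\item[(a)] If there are $Z\sim\PP$ and $Z'\sim\QQ$ with $\Pr(\varrho(Z,Z')>\delta)\le\eps$, then
\[
 \DW(\PP,\QQ)\le 2R\eps+\sqrt{\delta/\lambda},\qquad
 \DP(\PP,\QQ)\le\sqrt{2R\eps}+\sqrt{\delta/\lambda}.
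\]
\item[(b)] Let $L$ be distance-based, and let $\Phi$ be Lipschitz continuous with constant $\kappa$. Assume that, under $\PP$, the conditional distribution of $Y$ given $X$ has a Lebesgue density bounded by $B$. Then
\[
 \DW(\PP,\QQ)\le C_0\,\dP(\PP,\QQ),\qquad C_0=\frac{M}{2\lambda}\big(2K+\kappa+4KB(1+\kappa R)\big).
\]
\item[(c)] Let $\cX=\R^d$ and let $k$ be analytic. Let $L$ be margin-based, where $\varphi$ has a Lipschitz continuous derivative on some interval $(-t_0,t_0)$. Assume that, under $\PP$, the input $X$ has a density $p$. Then
\[
 \DW(\PP,\QQ)\le C\,\|p\|_*\,\dP(\PP,\QQ).
\]
\item[(d)] Let $\cX=\R^d$ and let $H$ embed continuously into $C^m_b(\R^d)$ for an integer $m\ge5$. Let $L$ be margin-based, and let $\PP$ be as in (c). Then
\[
 \DW(\PP,\QQ)\le C\,\|p\|_*\,\dP(\PP,\QQ)^{1-2/m}.
\]
\end{enumerate}
The constants $C$ depend only on $L$, $k$, $\lambda$, $d$ and, in (d), on $m$.
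\end{theorem}

Part (a) contains the theorem of Hable and Christmann. Indeed, $\varrho$ is a pseudometric, and continuity of $L$ and $\Phi$ implies $\varrho(z',z)\to0$ as $z'\to z$. Hence $d_\cZ+\varrho$ generates the topology of $\cZ$. Its Prokhorov metric therefore metrizes weak convergence, and (a) applies with $\delta=\eps$ equal to this Prokhorov distance. The proof of (a) is a strong convexity argument of the kind familiar from stochastic programming. A square root of a supremum distance between kernels also occurs in \citet{kc2022}.

Parts (b) and (c) are the main contribution. Part (b) covers the absolute, pinball and $\epsilon$-insensitive losses, and its constant involves no dimension. Part (c) covers the hinge loss, which is affine on $(-1,1)$. Neither part needs moments of $Y$, continuity of a density, or a condition on the class probabilities or on the margin of the solution. Nothing is assumed about $\QQ$. Part (d) gives every exponent below $1$ when $H$ embeds into all the spaces $C_b^m$, and it also applies to sufficiently smooth Mat\'ern kernels.

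Proposition \ref{prop-counter} in the Appendix shows that the exponents in (a), (b) and (c) are optimal. It also shows that without the density assumptions the exponent in (b) and (c) drops to $1/2$, even at a fixed $\PP$. Finally, it explains the use of $\DW$: in the situation of (b), $\DP$ can be as large as a multiple of $\dP(\PP,\QQ)^{1/2}$.

\smallskip

Parts (b)--(d) are obtained by exchanging the observations one at a time. It is well known that an arbitrary change of one observation moves the SVM by $O(1/n)$ \citep{be2002}. For a change of size $\eps$, strong convexity gives $O(\sqrt{\eps/n})$. Neither bound is of use after summing over $n$ observations. The next theorem gives $O(\eps/n)$ on average, wherever the other observations lie.

\begin{theorem}\label{thm-one}
Let $\mu$ be a finitely supported probability measure on $\cZ$, let $w,\eps\in(0,1]$, and put $f_z=S((1-w)\mu+w\delta_z)$. Let $Z\sim\PP$ and $Z'$ satisfy (\ref{eq-coupling}). In the situations of Theorem \ref{thm-main},
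\[
 \E\|f_Z-f_{Z'}\|\le
 \begin{cases}
  C_0\,w\,\eps&\text{in case (b)},\\
  C\|p\|_*\,w\,\eps&\text{in case (c)},\\
  C\|p\|_*\,w^{1-1/(m-2)}\,\eps&\text{in case (d)}.
 \end{cases}
\]
The constants do not depend on $\mu$, $w$ or $\eps$.
\end{theorem}

The first corollary gives the worst case over all distributions, with the correct dependence on both the radius and $\lambda$.

\begin{corollary}\label{cor-uniform}
Let $L$ be distance-based or margin-based, and let $k$ be Lipschitz continuous on $\cX\times\cX$. There is a constant $C$, depending only on $L$ and $k$, such that for all $\eps,\lambda\in(0,1]$
\[
 \sup_{\dP(\PP,\QQ)\le\eps}\DP(\PP,\QQ)\le C\min\{1,\sqrt\eps/\lambda\}.
\]
For the absolute loss and the kernel $\exp(-|x-x'|^2/2)$ on $\R^d$, the supremum is at least $\frac1{10}\min\{1,\sqrt\eps/\lambda\}$.
\end{corollary}

\begin{corollary}\label{cor-null}
In the setting of Corollary \ref{cor-uniform}, let $T_n$ be the SVM-estimator with parameter $\lambda_n\in(0,1]$, and let $\eps_n\in(0,1]$. If $\eps_n/\lambda_n^2\to0$, then
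\[
 \sup_{\dP(\PP,\QQ)\le\eps_n}\dP\big(T_n(\PP^n),T_n(\QQ^n)\big)\longrightarrow0 .
\]
For the absolute loss and the kernel $\exp(-|x-x'|^2/2)$, the converse holds whenever $n\lambda_n^2\to\infty$.
\end{corollary}

The last corollary concerns the functional $S$ and the bootstrap. For a data set $D\in\cZ^n$ with empirical measure $\mathbb P_D$, let $\mathcal B_n(D)=S_n(\mathbb P_D^n)$ be the bootstrap distribution. The Lipschitz bounds carry over to it, although $\mathbb P_D$ never has a density.

\begin{corollary}\label{cor-boot}
Every bound on $\DW(\PP,\QQ)$ in Theorem \ref{thm-main} is also a bound on $\|S(\PP)-S(\QQ)\|$. In cases (a), (b) and (c), for every $n$, there is a coupling of $D\sim\PP^n$ and $D'\sim\QQ^n$ for which it is also a bound on $\E\,W(\mathcal B_n(D),\mathcal B_n(D'))$.
\end{corollary}

\section{Conclusions}\label{sec-concl}

Suppose that all observations carry errors of size $\eps$ and that a fraction $\eps$ of them is arbitrary. For the usual losses and kernels, the distribution of an SVM then changes by $O(\sqrt\eps)$ at every sample size, and for losses with kinks this order is attained. Under the density assumptions of Theorem \ref{thm-main}(b) and (c), the change in the Kantorovich metric is only $O(\eps)$. In these cases the kinks do not affect the rate of robustness.

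Two questions are left open. We do not know whether the exponent $1-2/m$ for classification with kernels of finite smoothness can be raised to $1$. We also do not know the best dependence of the Lipschitz constants on $\lambda$. The constant in (c) comes from a compactness argument and is not explicit.

\section{Appendix}

Subsection \ref{sec-zeros} provides a geometric lemma, Subsection \ref{sec-counter} states the lower bounds, and Subsection \ref{sec-proofs} contains the proofs. The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Zero Sets of Analytic Functions}\label{sec-zeros}

Volume estimates of the following type are classical; see \citet{wongkew1993} for polynomials and \citet{yc2004} for the general theory. We include a proof of the uniform version that we need.

\begin{lemma}\label{lem-tube}
Let $\mathcal K$ be a family of holomorphic functions on a strip $\{\zeta\in\mathbb C^d:|\mathrm{Im}\,\zeta|<b'\}$. Assume that $\mathcal K$ is compact for locally uniform convergence and does not contain $0$. For every compact $I\subset\R^d$ there is a $C$ such that, for all $h\in\mathcal K$ and $\eps>0$, the set of points of $I$ within distance $\eps$ of a real zero of $h$ has Lebesgue measure at most $C\eps$.
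\end{lemma}

By considering the disjoint cubes $\xi+[0,1/N)^d$, we obtain the following counting form. For fixed $C_1$, at most $CN^{d-1}$ points $\xi\in\{0,\frac1N,\dots,1\}^d$ lie within distance $C_1/N$ of a real zero of $h$, uniformly in $h\in\mathcal K$ and $N\in\N$.

\subsection{Counterexamples}\label{sec-counter}

\begin{proposition}\label{prop-counter}
Let $k(x,x')=\exp(-|x-x'|^2/2)$ on $\R^d$ and let $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] For the absolute loss and every $\eps\in(0,1]$, there are $\PP$ and $\QQ$ with $\dP(\PP,\QQ)\le\eps$ and $\|S(\PP)-S(\QQ)\|\ge\sqrt\eps/(10\lambda)$.
\item[(ii)] Let $d=2$ and $\lambda\le1/5$. For the absolute loss and for the hinge loss, there are a distribution $\PP$ and a sequence $\QQ_m\to\PP$, $\QQ_m\neq\PP$, with
\[
 \DW(\PP,\QQ_m)\ge\|S(\PP)-S(\QQ_m)\|\ge c\,\dP(\PP,\QQ_m)^{1/2}.
\]
\item[(iii)] For the absolute loss there is a $\PP$ as in Theorem \ref{thm-main}(b), and for the hinge loss there is a $\PP$ with $\|p\|_*<\infty$, such that the following holds. For every small $\eps$ there is a $\QQ$ with $\dP(\PP,\QQ)\le\eps$ and $\DW(\PP,\QQ)\ge\eps/(2\lambda)$. For the absolute loss, also $\DP(\PP,\QQ)\ge\sqrt\eps/2$.
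\end{enumerate}
\end{proposition}

\subsection{Proofs}\label{sec-proofs}

We begin with part (a) of the main theorem, which also settles measurability. Then we prove Theorem \ref{thm-one} and deduce the other parts.

\medskip

\noindent\textbf{Proof of Theorem \ref{thm-main}(a):}
Let $w_1,\dots,w_n\ge0$ have sum $1$. Put $f=S(\sum_iw_i\delta_{z_i})$, $f'=S(\sum_iw_i\delta_{z_i'})$ and $u=f-f'$. By strong convexity, each of the two objective functions increases by at least $\lambda\|u\|^2$ when its minimizer is replaced by the other one. Adding these inequalities gives
\[
 2\lambda\|u\|^2\le\sum_iw_i\Big[L^*(z_i,f'(x_i))-L^*(z_i,f(x_i))+L^*(z_i',f(x_i'))-L^*(z_i',f'(x_i'))\Big].
\]
Every bracket is at most $2MK\|u\|$. By (\ref{eq-rep}), we have $|f|\le KR$ and $|f(x)-f(x')|\le\frac M{2\lambda}\|k(\cdot,x)-k(\cdot,x')\|_\infty$, and the same holds for $f'$. Hence every bracket is also at most $2\varrho(z_i,z_i')$. Let $\beta$ be the total weight of the indices with $\varrho(z_i,z_i')>\delta$. Then $\|u\|^2\le2R\beta\|u\|+\delta/\lambda$, so that
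\begin{equation}\label{eq-path}
 \|f-f'\|\le2R\beta+\sqrt{\delta/\lambda}.
\end{equation}
In particular, $f$ is a continuous function of $(z_1,\dots,z_n)$.

Now let the pairs $(z_i,z_i')$ be independent copies of $(Z,Z')$, and let $w_i=1/n$. Then $\E\beta\le\eps$, which gives the first bound. Markov's inequality yields $\Pr(2R\beta>\sqrt{2R\eps})\le\sqrt{2R\eps}$, which gives the second.\hfill$\Box$

\medskip

\noindent\textbf{Proof of Theorem \ref{thm-one}:}
The proof has four parts. Part 1 shows that the observation $z$ acts on $f_z$ through $\Phi(x)$ and one bounded coefficient $a_z$. In regression, this coefficient is monotone in $y$, so that its average oscillation is small (Part 2). In classification, we have to average over $x$. Where the solution without $z$ is steep, the coefficient is again monotone in suitable directions. Where that solution is flat, we use that the optimal value is almost convex in $x$. Part 3 combines these two arguments on one cube, and Part 4 applies the result.

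\smallskip

\textit{\underline{Part 1}}: Put $\tau=w/(2\lambda)$ and
\[
 F(f)=\frac{1-w}{2\lambda}\int L^*(z,f(x))\,\mu(dz)+\frac12\|f\|^2 .
\]
Then $f_z$ minimizes $F(f)+\tau L(z,f(x))$. For $v\in H$, let $J(v)$ be the minimizer of $F-\langle v,\cdot\rangle$. Thus $f=J(v)$ if and only if $v\in\partial F(f)$, and in this case
\begin{equation}\label{eq-strong}
 F(f')\ge F(f)+\langle v,f'-f\rangle+\tfrac12\|f'-f\|^2\qquad\forall f'\in H.
\end{equation}
Adding two such inequalities gives
\begin{equation}\label{eq-firm}
 \|J(v)-J(v')\|^2\le\langle J(v)-J(v'),v-v'\rangle .
\end{equation}
In particular, $J$ is $1$-Lipschitz. By the sum and chain rules for continuous convex functions, we can choose for every $z$ a number $a_z$ with
\begin{equation}\label{eq-az}
 a_z\in-\partial L(z,f_z(x)),\qquad f_z=J\big(\tau a_z\Phi(x)\big).
\end{equation}
Put $g=J(0)$. The first summand of $F$ is $R$-Lipschitz, so that $\|g\|\le R$. Moreover,
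\begin{equation}\label{eq-loo}
 \|f_z-g\|\le\tau MK,\qquad\|f_z-f_{z'}\|\le2\tau MK .
\end{equation}
Hence the event $d_\cZ(Z,Z')>\eps$ contributes at most $2\tau MK\eps$ to $\E\|f_Z-f_{Z'}\|$.

We will also use the following comparison:
\begin{equation}\label{eq-tilt}
 f=J(v),\quad a\in-\partial L(z,f(x))\qquad\Longrightarrow\qquad\|f-f_z\|\le\|v-\tau a\Phi(x)\| .
\end{equation}
Indeed, (\ref{eq-firm}) gives
\[
 \|f-f_z\|^2\le\langle f-f_z,v-\tau a\Phi(x)\rangle+\tau(a-a_z)\big(f(x)-f_z(x)\big),
\]
and the last term is nonpositive because $\partial L(z,\cdot)$ is monotone.

\smallskip

\textit{\underline{Part 2}}: We treat case (b). Fix $x$, and write $a(y)$ and $f_y$ for $a_{(x,y)}$ and $f_{(x,y)}$. Then $a(y)\in\partial\psi(y-f_y(x))$. Monotonicity of $\partial\psi$ and (\ref{eq-firm}) give, respectively,
\begin{align*}
 \big(a(y)-a(\tilde y)\big)\big(y-\tilde y-f_y(x)+f_{\tilde y}(x)\big)&\ge0,\\
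 \big(a(y)-a(\tilde y)\big)\big(f_y(x)-f_{\tilde y}(x)\big)&\ge0 .
\end{align*}
Their sum shows that $a:\R\to[-M,M]$ is nondecreasing. (For the pinball loss, this monotonicity was used for a different purpose by \citet{gcc2025}.)

Let $z=(x,y)$ and $d_\cZ(z,z')\le\eps$. We convert the error in $x$ into an error in $y$. Put $\tilde y=y'-f_{z'}(x')+f_{z'}(x)$. Then $|\tilde y-y|\le\delta:=(1+\kappa R)\eps$ and $a_{z'}\in\partial\psi(\tilde y-f_{z'}(x))$. Applying (\ref{eq-tilt}) at the point $(x,\tilde y)$ gives $\|f_{z'}-f_{\tilde y}\|\le\tau M\kappa\eps$. Since $\|f_y-f_{\tilde y}\|\le\tau K|a(y)-a(\tilde y)|$, we obtain
\[
 \|f_z-f_{z'}\|\le\tau M\kappa\eps+\tau K\big(a(y+\delta)-a(y-\delta)\big).
\]
As $a$ is nondecreasing,
\[
 \int_\R\big(a(y+\delta)-a(y-\delta)\big)\,dy=2\delta\big(a(\infty)-a(-\infty)\big)\le4M\delta .
\]
We condition on $X=x$, use the bound $B$ on the density, and add the contribution from Part 1. The result is
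\[
 \E\|f_Z-f_{Z'}\|\le2\tau MK\eps+\tau M\kappa\eps+4\tau MKB\delta=C_0w\eps .
\]

\smallskip

\textit{\underline{Part 3}}: We turn to cases (c) and (d). For an analytic kernel, every $f\in H$ has the form $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\gamma(\omega)\,d\omega$ with $\int|\hat f|^2\gamma\,d\omega=\|f\|^2$. By the Cauchy--Schwarz inequality, $f$ extends holomorphically to $|\mathrm{Im}\,\zeta|<b/2$ and is bounded there by $C\|f\|$. By the Riemann--Lebesgue lemma, $f$ vanishes at infinity in $\R^d$. In both cases, therefore, $H$ embeds continuously into $C_b^2(\R^d)$, and $\Phi$ is Lipschitz continuous with some constant $\kappa$.

Fix a label $y$. Write $\ell(t)=\varphi(yt)$, $f_x=f_{(x,y)}$, $a_x=a_{(x,y)}$ and
\[
 \Omega_\eps(x)=\sup_{|x'-x|\le\eps}\|f_x-f_{x'}\| .
\]
Let $N\in\N$ with $N\eps\le1$. Consider a cube $I=\xi_0+[0,N\eps]^d$ and its grid $\Gamma=\xi_0+\eps\{0,\dots,N\}^d$. For $\xi\in\Gamma$, put
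\[
 U_\xi=\xi+[-2\eps,2\eps]^d,\qquad U_\xi^*=\xi+[-2d\eps,2d\eps]^d .
\]
Assume that there are a number $A\geq 1$ and a $C^2$-function $q$ with these two properties:
\begin{enumerate}
\item[(Q1)] On $\bigcup_\xi U^*_\xi$, the partial derivatives of $g-q$ of orders one and two are bounded by $A\tau$.
\item[(Q2)] For every $\theta\in\R^d\setminus\{0\}$ and $s\in\R$, the function $\theta\cdot\nabla q-s$ has a zero in $U_\xi^*$ for at most $AN^{d-1}$ points $\xi\in\Gamma$.
\end{enumerate}
We show that
\begin{equation}\label{eq-cube}
 \frac1{\mathrm{vol}(I)}\int_I\Omega_\eps(x)\,dx\le\frac{C\tau}N ,
\end{equation}
where $C$ depends only on $A$, $M$, $k$ and $d$. Put $o_\xi=\tau^{-1}\sup_{x,x'\in U_\xi}\|f_x-f_{x'}\|$. On $\xi+[-\eps/2,\eps/2]^d$ we have $\Omega_\eps\le\tau o_\xi$. Hence it suffices to prove
\begin{equation}\label{eq-sum}
 \sum_{\xi\in\Gamma}o_\xi\le CN^{d-1}.
\end{equation}

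\emph{Three kinds of grid points.} Put $A_1=2MK\kappa+\sqrt d\,A$. Call $\xi$ \emph{exceptional} if one of the functions $\partial_jq\pm3A_1\tau$ or $\partial_iq\pm\partial_jq$, $i\ne j$, has a zero in $U^*_\xi$. By (Q2), there are at most $CN^{d-1}$ exceptional points. By (\ref{eq-loo}), they contribute at most $CN^{d-1}$ to (\ref{eq-sum}). Since $U_\xi^*$ is connected, every other point is of exactly one of the following types:
\begin{itemize}
\item \emph{flat}: $\max_i|\partial_iq|<3A_1\tau$ on $U^*_\xi$;
\item \emph{steep of type} $(j,\sigma)$, $\sigma=\pm1$: $\ \sigma\partial_jq=\max_i|\partial_iq|>3A_1\tau$ on $U^*_\xi$.
\end{itemize}
Let $e_1,\dots,e_d$ be the standard basis. A \emph{run} in direction $j$ is a maximal sequence $\xi,\xi+\eps e_j,\xi+2\eps e_j,\dots$ of non-exceptional points of $\Gamma$. Neighboring cubes overlap, so all points of a run have the same type. On each grid line, the number of runs exceeds the number of exceptional points by at most one. Thus there are at most $CN^{d-1}$ runs.

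\emph{Steep points.} For $|a|\le M$, put $T(a,x)=\langle J(\tau a\Phi(x)),\Phi(x)\rangle$. Then $f_x(x)=T(a_x,x)$, and $T$ is nondecreasing in $a$ by (\ref{eq-firm}). The function
\[
 x\mapsto T(a,x)-g(x)=\langle J(\tau a\Phi(x))-J(0),\Phi(x)\rangle
\]
is $2\tau MK\kappa$-Lipschitz. By (Q1), $T(a,\cdot)-q$ is $A_1\tau$-Lipschitz on the cube $\bigcup_\xi U_\xi^*$.

Consider a run in direction $j$ of type $(j,1)$; the type $(j,-1)$ is symmetric. Let $\xi$ and $\xi'=\xi+l\eps e_j$ belong to the run, with $l\ge8d+4$. Let $x\in U_\xi$, $x'\in U_{\xi'}$ and $h=x'-x$. Then $h_j\ge8d\eps$ and $\sum_{i\ne j}|h_i|\le h_j/2$, so that $|h|\le\frac32h_j$. The segment from $x$ to $x'$ lies in the union of the cubes of the run. On this segment,
\[
 \nabla q\cdot h\ge\tfrac12h_j\,\partial_jq>\tfrac32A_1\tau h_j\ge A_1\tau|h| .
\]
Therefore $T(a,x')>T(a,x)$ for all $|a|\le M$. If we had $a_{x'}>a_x$, then
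\[
 f_{x'}(x')=T(a_{x'},x')>T(a_{x'},x)\ge T(a_x,x)=f_x(x),
\]
and (\ref{eq-az}) would contradict the monotonicity of $\partial\ell$. Hence $a_{x'}\le a_x$.

Split the run into $8d+4$ arithmetic progressions with step $(8d+4)\eps$. Along each of them, the sets $\{a_x:x\in U_\xi\}\subset[-M,M]$ are ordered. Writing $\osc$ for supremum minus infimum, we conclude that the sum of $\osc_{U_\xi}a$ over the run is at most $2M(8d+4)$. By (\ref{eq-az}), $o_\xi\le K\osc_{U_\xi}a+C\eps$. Thus the steep points contribute at most $CN^{d-1}+C\eps N^d\le CN^{d-1}$ to (\ref{eq-sum}).

\emph{Flat points.} Put $V(x)=F(f_x)+\tau\ell(f_x(x))$ and $s_x=-\tau a_x(\nabla f_x)(x)$. Let $x,x'\in U^*_\xi$ and $u=f_{x'}-f_x$. By (\ref{eq-strong}), (\ref{eq-az}) and the subgradient inequality for $\ell$,
\begin{align*}
 V(x')-V(x)&\ge\tfrac12\|u\|^2+\tau a_xu(x)-\tau a_x\big(f_{x'}(x')-f_x(x)\big)\\
 &=\tfrac12\|u\|^2-\tau a_x\big(u(x')-u(x)\big)-\tau a_x\big(f_x(x')-f_x(x)\big).
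\end{align*}
The middle term is at most $\tau M\kappa|x'-x|\,\|u\|\le\frac14\|u\|^2+C\tau^2\eps^2$ in absolute value. By (\ref{eq-loo}) and (Q1), the first and second derivatives of $f_x-q$ are bounded by $C\tau$. With $\eta_\xi=\sum_j\osc_{U^*_\xi}\partial_jq$, it follows that
\[
 \big|f_x(x')-f_x(x)-(\nabla f_x)(x)\cdot(x'-x)\big|\le C\eps(\tau\eps+\eta_\xi).
\]
Hence, with $r_\xi=C\tau\eps(\tau\eps+\eta_\xi)$,
\begin{equation}\label{eq-breg}
 V(x')-V(x)-s_x\cdot(x'-x)\ge\tfrac14\|f_{x'}-f_x\|^2-r_\xi\qquad\forall x,x'\in U^*_\xi .
\end{equation}

Put $G(x)=V(x)-V(\xi)-s_\xi\cdot(x-\xi)+r_\xi$. By (\ref{eq-breg}), $G(x)\ge\frac14\|f_x-f_\xi\|^2\ge0$ on $U^*_\xi$. Let $t=2d\eps$. Every $x\in U_\xi$ is a convex combination $\sum_i\vartheta_ix^{(i)}$ of the $2d$ points $\xi\pm te_j$ of $U^*_\xi$. Averaging (\ref{eq-breg}) over $x'=x^{(i)}$ gives $G(x)\le\sum_i\vartheta_iG(x^{(i)})+r_\xi\le\sum_iG(x^{(i)})+r_\xi$. The linear terms cancel in the last sum, so that
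\begin{equation}\label{eq-second}
 \frac{\tau^2o_\xi^2}{16}\le\sup_{U_\xi}G\le\sum_{j=1}^d\Big[V(\xi+te_j)-2V(\xi)+V(\xi-te_j)\Big]+(2d+1)r_\xi .
\end{equation}

We sum (\ref{eq-second}) over the flat points. If $\xi$ is flat, then $\eta_\xi\le C\tau$ and $|s_x|\le C\tau^2$ on $U^*_\xi$. Using (\ref{eq-breg}) in both directions, we get $|V(\xi\pm te_j)-V(\xi)|\le C\tau^2\eps$. Along a flat run in direction $j$, the sum of the $j$-th brackets telescopes to at most $4d$ differences of this form. Thus the sum of all brackets is at most $C\tau^2\eps N^{d-1}$. Furthermore, the intermediate value theorem and (Q2) give
\[
 \sum_{\xi\text{ flat}}\eta_\xi=\sum_{j=1}^d\int_{-3A_1\tau}^{3A_1\tau}\#\big\{\xi\text{ flat}:s\in\partial_jq(U^*_\xi)\big\}\,ds\le C\tau N^{d-1}.
\]
Since $N\eps\le1$, this implies $\sum_{\xi\text{ flat}}r_\xi\le C\tau^2\eps N^{d-1}$. Altogether, $\sum_{\xi\text{ flat}}o_\xi^2\le C\eps N^{d-1}\le CN^{d-2}$. The Cauchy--Schwarz inequality now gives $\sum_{\xi\text{ flat}}o_\xi\le CN^{d-1}$. This proves (\ref{eq-sum}) and (\ref{eq-cube}).

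\smallskip

\textit{\underline{Part 4}}: If $d_\cZ(Z,Z')\le\eps\le1$, the two labels agree. We will show, for both labels and for every cube $I_1=j+[0,1]^d$, that
\begin{equation}\label{eq-unit}
 \int_{I_1}\Omega_\eps(x)\,dx\le\frac{C\tau\eps}{\rho},\qquad
 \rho=\begin{cases}1&\text{in case (c)},\\ \min\{1,\tau^{1/(m-2)}\}&\text{in case (d)}.\end{cases}
\end{equation}
The theorem follows by multiplying with $\sup_{I_1}p$, summing over the cubes and the labels, and adding the contribution from Part 1.

\emph{Case (c).} For $\eps>1/(2d)$, (\ref{eq-unit}) follows from (\ref{eq-loo}). Otherwise, after increasing $\eps$ by a factor of at most two, we may assume that $\eps=1/N$ with $N\ge2d$. Take $I=I_1$. The concentric closed cube $I^+$ of side $3$ contains all $U^*_\xi$. There are three possibilities.

First, let $\tau MK^2>t_0/2$. Take $q(x)=\frac12|x-\xi_0|^2$. Then (Q1) holds because $\|g\|\le R$ and $\tau$ is bounded below. Condition (Q2) holds because the zero sets are hyperplanes. So (\ref{eq-cube}) gives (\ref{eq-unit}).

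Second, let $\tau MK^2\le t_0/2$ and $\sup_{I^+}|g|<t_0/2$. Let $x\in I$ and $|x'-x|\le\eps$. By (\ref{eq-loo}), $|f_{x'}|<t_0$ on $I^+$. Hence $a=-\ell'(f_{x'}(x))$ satisfies $|a-a_{x'}|\le C\eps$. By (\ref{eq-tilt}),
\[
 \|f_{x'}-f_x\|\le\tau\|a_{x'}\Phi(x')-a\Phi(x)\|\le C\tau\eps ,
\]
which gives (\ref{eq-unit}) directly.

Third, let $\sup_{I^+}|g|\ge t_0/2$. Take $q=g$, so that (Q1) is trivial. The norm of $H$ is translation invariant, so we may assume $I=[0,1]^d$ when checking (Q2). We may also assume $|\theta|=1$, and then $|s|\le\kappa R$, since otherwise there is no zero. Let $\mathcal K$ consist of the holomorphic extensions of all functions
\[
 \theta\cdot\nabla f-s\qquad\text{with}\qquad|\theta|=1,\quad|s|\le\kappa R,\quad\|f\|\le R,\quad\sup_{I^+}|f|\ge t_0/2 .
\]
Every sequence in the ball of radius $R$ has a subsequence which converges weakly in $H$ and, by Montel's theorem, locally uniformly on the strip. The two limits agree on $\R^d$. Hence $\mathcal K$ is compact. If $\theta\cdot\nabla f\equiv s$, then $f$ is affine on every line parallel to $\theta$. As $f$ vanishes at infinity, this forces $f=0$, which is excluded. Thus $0\notin\mathcal K$. Lemma \ref{lem-tube} gives (Q2) with a constant which does not depend on $g$, and (\ref{eq-cube}) gives (\ref{eq-unit}).

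\emph{Case (d).} For $\eps>\rho$, use (\ref{eq-loo}). Otherwise, put $N=\lfloor\rho/\eps\rfloor\ge\rho/(2\eps)$. Cover $I_1$ by cubes $I$ of side $N\eps$ with total volume at most $2^d$. For each of them, let $q$ be the Taylor polynomial of $g$ of degree $m-1$ at $\xi_0$, plus a sufficiently small positive multiple of $|x-\xi_0|^{2m}$. Taylor's theorem bounds the derivatives in (Q1) by $C\rho^{m-2}\le C\tau$. Because of the added term, $\theta\cdot\nabla q-s$ is a nonzero polynomial of degree $2m-1$. After rescaling $I$ to the unit cube and normalizing the coefficients, it belongs to a fixed compact family of nonzero polynomials. Lemma \ref{lem-tube} gives (Q2). Summing (\ref{eq-cube}) over the cubes, weighted by their volumes, gives (\ref{eq-unit}).\hfill$\Box$

\medskip

\noindent\textbf{Proof of Theorem \ref{thm-main}(b)--(d):}
We may assume that $\eps=\dP(\PP,\QQ)\in(0,1]$. Let $(Z_i,Z_i')$ be independent copies of a pair satisfying (\ref{eq-coupling}). For weights $w_i\ge0$ with sum $1$, put
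\[
 f^{(i)}=S\Big(\sum_{j\le i}w_j\delta_{Z_j'}+\sum_{j>i}w_j\delta_{Z_j}\Big),\qquad i=0,\dots,n .
\]
The measures defining $f^{(i-1)}$ and $f^{(i)}$ differ only in the $i$-th observation, and the other observations are independent of $(Z_i,Z_i')$. If $w_i>0$, we condition on them and apply Theorem \ref{thm-one} with $w=w_i$. In cases (b) and (c), summation gives
\begin{equation}\label{eq-weights}
 \E\|f^{(0)}-f^{(n)}\|\le C_0\eps\qquad\text{and}\qquad\E\|f^{(0)}-f^{(n)}\|\le C\|p\|_*\eps ,
\end{equation}
respectively. The choice $w_i=1/n$ proves (b) and (c).

In case (d), we obtain $W(S_n(\PP^n),S_n(\QQ^n))\le C\|p\|_*\,\eps\,n^{1/(m-2)}$. This proves the assertion for $n\le n_0:=\lceil\eps^{-2(m-2)/m}\rceil$. For $n>n_0$, (\ref{eq-conc}) gives
\[
 W\big(S_n(\PP^n),S_{n_0}(\PP^{n_0})\big)\le4R/\sqrt{n_0}\le4R\,\eps^{1-2/m},
\]
and likewise for $\QQ$. The triangle inequality completes the proof.\hfill$\Box$

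\medskip

\noindent\textbf{Proof of Corollaries \ref{cor-uniform} and \ref{cor-null}:}
Let $d_\cZ(z,z')\le\eps\le1$. The first term of $\varrho(z,z')$ is at most $2M\eps$ for a distance-based loss and vanishes for a margin-based loss. The second term is at most $C\eps/\lambda$. Theorem \ref{thm-main}(a) with $\delta=C\eps/\lambda$, together with $\dP\le1$, gives the upper bound and the first assertion of Corollary \ref{cor-null}.

Letting $n\to\infty$ in (\ref{eq-conc}) shows that, for every loss and kernel,
\begin{equation}\label{eq-limit}
 \DW(\PP,\QQ)\ge\|S(\PP)-S(\QQ)\|,\qquad\DP(\PP,\QQ)\ge\min\{1,\|S(\PP)-S(\QQ)\|\}.
\end{equation}
The lower bound now follows from Proposition \ref{prop-counter}(i). For the converse in Corollary \ref{cor-null}, take the pair from Proposition \ref{prop-counter}(i) for $\eps_n$ and $\lambda_n$. By (\ref{eq-conc}) and $n\lambda_n^2\to0$, the two distributions of $T_n$ are within $o(1)$ of Dirac measures at two points whose distance is at least $\sqrt{\eps_n}/(10\lambda_n)$. This distance must therefore tend to $0$.\hfill$\Box$

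\medskip

\noindent\textbf{Proof of Corollary \ref{cor-boot}:}
The first assertion is (\ref{eq-limit}). For the second, couple $D$ and $D'$ as in the proof of Theorem \ref{thm-main}. Let $(nw_1,\dots,nw_n)$ be a multinomial vector with $n$ trials and equal probabilities, independent of $(D,D')$. Given the data, $S(\sum_iw_i\delta_{Z_i})$ and $S(\sum_iw_i\delta_{Z_i'})$ form a coupling of $\mathcal B_n(D)$ and $\mathcal B_n(D')$. Now condition on the weights and apply (\ref{eq-path}) or (\ref{eq-weights}).\hfill$\Box$

\medskip

\noindent\textbf{Proof of Lemma \ref{lem-tube}:}
By compactness of $\mathcal K\times I$, it suffices to prove the estimate for small $\eps$, for $h$ near a given $h_0\in\mathcal K$, and with $I$ replaced by a small ball $U$ around a given $x_0$. Let $\nu<\infty$ be the order of vanishing of $h_0$ at $x_0$. The case $\nu=0$ is trivial, so let $\nu\ge1$.

The real unit vectors $e$ with $\partial_e^\nu h_0(x_0)\ne0$ are dense in the sphere. Choose a finite set $E$ of them on which no nonzero homogeneous polynomial of degree at most $\nu$ vanishes identically. Then every partial derivative of order $l\le\nu$ is a linear combination of the $\partial_e^l$, $e\in E$. Choose $s\in(0,\min\{1,b'\})$ such that none of the functions $\zeta\mapsto h_0(x_0+\zeta e)$, $e\in E$, vanishes on $0<|\zeta|\le s$.

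By Rouch\'e's theorem, we can choose the neighborhood of $h_0$ and a ball $U$ of diameter less than $s/2$ such that, for $h$ in this neighborhood, $x\in U$ and $e\in E$,
\begin{equation}\label{eq-factor}
 h(x+\zeta e)=\chi(\zeta)\prod_{i=1}^\nu(\zeta-\zeta_i)\qquad(|\zeta|\le s),
\end{equation}
where $|\zeta_i|<s/2$ and $\chi$ has no zeros. We may also assume that $|\partial^\nu_eh(x)|\ge c$ and that $c\le|h(x+\zeta e)|\le C$ for $|\zeta|=s$. The maximum principle for $\chi$ and $1/\chi$ then gives $c\le|\chi|\le C$ on the disc.

Let $t=\Lambda\eps\le s/2$, where the constant $\Lambda\ge1$ is chosen below. Call $x\in U$ \emph{bad for $e$} if some $\zeta_i$ in (\ref{eq-factor}) has $|\zeta_i|<t$. Fix $x_1\in U$. If $x_1+\sigma e\in U$ is bad for $e$, then $\sigma$ is within $t$ of one of the $\nu$ zeros belonging to $x_1$. Hence the points which are bad for $e$ have length at most $2\nu t$ on each line parallel to $e$. By Fubini's theorem, the points which are bad for some $e\in E$ have measure at most $Ct$.

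For every other $x\in U$, (\ref{eq-factor}), the Leibniz rule and Cauchy's estimates for $\chi$ give $|\partial^l_eh(x)|\le Ct^{-l}|h(x)|$ for $l\le\nu$ and $e\in E$. The same bound follows for all partial derivatives of order $l$. For $l=\nu$ it implies $|h(x)|\ge ct^\nu$. The derivatives of order $\nu+1$ are locally bounded, uniformly on $\mathcal K$. For $|x'-x|\le\eps$, Taylor's theorem therefore gives
\[
 |h(x')-h(x)|\le C\,\frac\eps t\,|h(x)|+C\eps^{\nu+1}\le\frac{C'}\Lambda\,|h(x)| ,
\]
where $C'$ does not depend on $\Lambda$. For $\Lambda>C'$, there is no real zero of $h$ within distance $\eps$ of $x$.\hfill$\Box$

\medskip

\noindent\textbf{Proof of Proposition \ref{prop-counter}:}
Here $M=K=1$, the map $\Phi$ is $1$-Lipschitz, and every SVM is bounded by $1/(2\lambda)$. All solutions are identified by checking (\ref{eq-rep}).

(i) All inputs lie on one coordinate axis, which we identify with $\R$. Put $f_0=\Phi(-1)/(4\lambda)$. Its derivative is at most $-1/(10\lambda)$ on $[-\frac12,\frac12]$. Let $h=\sqrt\eps/2$ and $y_\pm=f_0(\pm(h-\eps))$, and define
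\begin{align*}
 \PP&=\tfrac12\delta_{(-1,1/\lambda)}+\tfrac14\delta_{(h-\eps,y_+)}+\tfrac14\delta_{(-h+\eps,y_-)},\\
 \QQ&=\tfrac12\delta_{(-1,1/\lambda)}+\tfrac14\delta_{(h,y_+)}+\tfrac14\delta_{(-h,y_-)}.
\end{align*}
Then $\dP(\PP,\QQ)\le\eps$, and $S(\PP)=f_0$ with coefficients $a=1,0,0$. Put $u=(\Phi(h)-\Phi(-h))/(8\lambda)$. We have $\pm(y_\pm-f_0(\pm h))\ge\eps/(10\lambda)$, whereas $|u(\pm h)|=(1-e^{-\eps/2})/(8\lambda)\le\eps/(16\lambda)$. Hence $S(\QQ)=f_0+u$ with coefficients $a=1,1,-1$. Finally,
\[
 \|u\|=\frac{\sqrt{2(1-e^{-\eps/2})}}{8\lambda}\ge\frac{\sqrt\eps}{10\lambda}.
\]

(ii) Let $\sigma$ be the uniform distribution on the unit circle. In terms of angles, the kernel on the circle is $e^{\cos(\theta-\theta')-1}=\sum_{j\in\mathbb Z}\gamma_{|j|}e^{ij(\theta-\theta')}$, where
\[
 \gamma_j=e^{-1}\sum_{l\ge0}\frac{2^{-2l-j}}{l!\,(l+j)!},\qquad0<\gamma_{j+1}\le\gamma_j/2,\qquad\gamma_0>2/5 .
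\]
For large $m$, put $\eta=2\gamma_m/\lambda$, $\alpha_0=2\lambda/\gamma_0\in(0,1)$ and $\alpha=(1-\eta)\alpha_0$. Let $A$ consist of $m$ equally spaced arcs of equal length with $\sigma(A)=\alpha$, and put
\[
 v=\frac1{2\lambda}\int(1_A-\alpha)\Phi\,d\sigma .
\]
The Fourier coefficients $b_j$ of $1_A-\alpha$ vanish for $|j|<m$ and satisfy $|b_j|\le1$ and $|b_m|=\sin(\pi\alpha)/\pi\ge c$. Hence $|v|\le\lambda^{-1}\sum_{j\ge m}\gamma_j\le\eta$ on the circle. Also, $\|v\|^2=(2\lambda)^{-2}\sum_j\gamma_{|j|}|b_j|^2$ lies between $c\eta$ and $C\eta$.

For the absolute loss, let $\PP=\sigma\otimes\delta_0$, and let $\QQ_m$ be the distribution of $(X,v(X))$ with $X\sim\sigma$. Then $\dP(\PP,\QQ_m)\le\eta$ and $S(\PP)=0$, while $S(\QQ_m)=v$ with $a=1_A-\alpha$.

For the hinge loss, let $\PP=\sigma\otimes\delta_1$. The function $f_0=\frac{\alpha_0}{2\lambda}\int\Phi\,d\sigma$ equals $1$ on the circle, so $S(\PP)=f_0$ with $a=\alpha_0$. This function is radial. Its radial derivative on the circle is a positive multiple of $\int_0^{2\pi}(\cos\theta-1)e^{\cos\theta}\,d\theta<0$. Hence there is a $C_1$ such that $f_0\ge1+4\eta$ at radius $1-C_1\eta$ for large $m$. Let $\QQ_m$ arise from $\PP$ by moving the inputs outside $A$ radially to this radius. Then $\dP(\PP,\QQ_m)\le C_1\eta$. Consider
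\[
 f=\frac1{2\lambda}\int_A\Phi\,d\sigma=(1-\eta)f_0+v .
\]
On $A$, we have $f\le1$. At the moved points, for large $m$, we have $|v|\le\eta+C_1\eta\|v\|\le2\eta$ and so $f\ge(1-\eta)(1+4\eta)-2\eta\ge1$. Thus $S(\QQ_m)=f$, with $a=1$ on $A$ and $a=0$ at the moved points. It follows that $\|S(\QQ_m)-S(\PP)\|\ge\|v\|-\eta\|f_0\|\ge c\sqrt\eta$. Together with (\ref{eq-limit}), this proves (ii).

(iii) For the absolute loss, let $X=0$ and let $Y$ be uniform on $[1/\lambda,1/\lambda+1]$ under $\PP$. Put $\QQ=(1-\eps)\PP+\eps\delta_{(0,-1/\lambda)}$. If a sample contains $N$ negative outputs, then $S_n=(1-2N/n)\Phi(0)/(2\lambda)$. Thus $S_n$ is constant under $\PP^n$, and under $\QQ^n$ it deviates from this constant by $N/(n\lambda)$. This gives $\DW(\PP,\QQ)=\eps/\lambda$. For $n=\lceil\eps^{-1/2}\rceil$, the deviation is at least $\sqrt\eps/2$ with probability $1-(1-\eps)^n\ge\sqrt\eps/2$. Hence $\DP(\PP,\QQ)\ge\sqrt\eps/2$.

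For the hinge loss, let $X$ be uniform on $[0,1]^d$ and let $Y$ be an independent symmetric sign under $\PP$. Put $\QQ=(1-\eps)\PP+\eps\delta_{(0,1)}$. With $a(x,y)=y$, we get $S(\PP)=0$ and, for $\eps\le2\lambda$, $S(\QQ)=\eps\Phi(0)/(2\lambda)$. The assertion follows from (\ref{eq-limit}).\hfill$\Box$

\end{document}
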